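# THE CRITICAL SMOOTHNESS FOR LATIN HYPERCUBE SAMPLING IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For square integrable functions with values in a Hilbert space, Latin Hypercube Sampling is asymptotically no worse than independent sampling, and its error is asymptotically that of independent sampling after removal of the additive part. We determine the smoothness needed to extend these two facts to a separable Banach space $X$. Let $p_X$ be the supremum of the types of $X$. In every dimension $d$, both facts hold for Hölder continuous integrands of order above $1/p_X-1/2$, and both fail for some integrand of any positive order below this value. For $d\ge2$ we also construct one $c_0$-valued integrand, Hölder continuous of the critical order $1/2$, on which Latin Hypercube Sampling loses a factor $\max\{3/2,\,2\sqrt d/3\}$ at every sufficiently large sample size. The order $\sqrt d$ of such a permanent loss is the largest possible.

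2020 *Mathematics Subject Classification.* Primary 65C05; Secondary 46B09, 60B11.

## 1. INTRODUCTION

Let $X$ be a separable real Banach space and let $f:[0,1]^d\to X$ be square integrable. We compare two estimators of $\int f$. The first, $\tau_N(f)$, is the mean of $f$ over $N$ independent uniform points. The second, $\vartheta_N(f)$, is its mean over a Latin hypercube sample of size $N$, as introduced in [15]. The error is

$$e(\vartheta_N,f):=\Big(\mathbf E\Big\|\vartheta_N(f)-\int f\Big\|^2\Big)^{1/2},$$

and likewise for $\tau_N$. Let $P_lf$ be the conditional expectation of $f$ given the $l$-th variable. The additive part of $f$ is

$$Qf:=\sum_{l=1}^dP_lf-(d-1)\int f .$$

The usual case for Latin Hypercube Sampling rests on two properties, which we state for nonconstant $f$:

$$\limsup_{N\to\infty}\frac{e(\vartheta_N,f)}{e(\tau_N,f)}\le1,\tag{S1}$$

$$e(\vartheta_N,f)=(1+o(1))\,e(\tau_N,(I-Q)f)+o(N^{-1/2}).\tag{S2}$$

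For real functions they are due to Stein [18]; see also Loh [12] and Owen [16]. Mathé [13, Thm. 2] proved them for Hilbert spaces, where $\sqrt N e(\tau_N,(I-Q)f)$ is the $L_2$-norm of $(I-Q)f$. In an arbitrary $X$ he obtained the corresponding comparison of covariances [13, Thm. 3], so that no single linear functional of $f$ is estimated worse in the limit. For the error in norm he pointed to the type of $X$ as an obstacle to an explicit formula.

Our purpose is to find out how far (S1) and (S2) extend. Both make sense whatever the rate of independent sampling may be. We prove them, in spaces of type $p$, for integrands whose $L_p$-modulus of continuity is $o(t^{1/p-1/2})$. A counterexample shows that the resulting critical Hölder exponent is exact for every $X$. It does not depend on $d$ and never exceeds $1/2$.

That counterexample uses a sparse sequence of sample sizes. A second example, for $d\ge2$, shows that independent sampling can win at *all* large sample sizes, by a factor of order $\sqrt d$. Its values lie in $c_0$ and it is Hölder continuous of order $1/2$.

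Several earlier works are related. Dümbgen [6] proved a uniform law of large numbers and a functional central limit theorem for sums driven by one random permutation, which is the structure of $\vartheta_N$ for $d=2$. Our positive result also covers integrands for which the rate $N^{-1/2}$ fails. The star discrepancy of Latin hypercube samples is studied in [4, 8]; for $d\ge2$ it has the same order as for independent points. Doerr and Gnewuch [5] showed that these samples lack a certain negative dependence property. Daun and Heinrich [3] and Heinrich and Hinrichs [9] related the type of $X$ to the optimal worst case rate of randomized integration. Here the integrand is fixed, and two errors are compared up to a factor $1+o(1)$.

Section 2 fixes notation and gives a rough comparison of the estimators. The first counterexample is one-dimensional and occupies Section 3. The main results are stated in Section 4. Section 5 constructs the coupling on which the error analysis of Section 6 is based. The example of critical smoothness is in Section 7.

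## 2. DESCRIPTION OF THE SAMPLING SCHEMES

We work with the uniform distribution. Other product distributions reduce to it by the quantile transform, and smoothness then refers to the transformed integrand.

Identify $[0,1)$ with the circle $\mathbb T$. The *strata* are the intervals $[j/N,(j+1)/N)$, $j\in\mathbb Z/N\mathbb Z$. A random vector in $\mathbb T^N$ is a *free column* if its entries are independent and uniform. It is a *Latin column* if its entries are assigned to the strata by a uniform random bijection and are then placed independently and uniformly within them.

A *design* is an array with $N$ rows and independent columns, each free or Latin. The estimator $\tau_N$ averages over the rows of a design with $d$ free columns, and $\vartheta_N$ over those of a design with $d$ Latin columns. When one variable is singled out, $\Pi$ denotes averaging over the strata in that variable.

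We write $\|f\|_r$ for the norm of a function in $L_r(X)$, and $\|V\|_{\mathbf P}:=(\mathbf E\|V\|^2)^{1/2}$ for a random vector $V$. A function is *centered* if its integral is zero. Applying a suitable linear functional shows that

$$e(\tau_N,f)\ge c(f)N^{-1/2},\qquad c(f)>0,\tag{1}$$

for every nonconstant $f$.

The space $X$ has *type* $p\in[1,2]$, with constant $T_p$, if

$$\Big(\mathbf E\Big\|\sum\varepsilon_ix_i\Big\|^p\Big)^{1/p}\le T_p\Big(\sum\|x_i\|^p\Big)^{1/p}$$

for all finite sequences in $X$ and independent random signs $\varepsilon_i$. Every space has type 1. We let $p_X$ be the supremum of the types of $X$.

Smoothness is measured by

$$\omega_r(f,t):=\max_{l}\sup_{|h|\le t}\|f(\cdot+he_l)-f\|_r,$$

with shifts taken modulo 1. We have $\omega_r(f,t)\le(1+Nt)\,\omega_r(f,1/N)$. Periodicity is no restriction for us: a Hölder function of order $s$ on the cube satisfies

$$\omega_r(f,t)=O(t^s+t^{1/r}).\tag{2}$$

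For a space of type $p$ we put

$$[f]_N:=T_pN^{1/p-1}\|f\|_p+N^{-1/2}\|f\|_2,$$

$$\Omega_N(f):=T_pN^{1/p-1}\omega_p(f,1/N)+N^{-1/2}\omega_2(f,1/N).$$

Jensen's inequality gives $\|f-\Pi f\|_r^r\le N\int_{|h|\le1/N}\|f(\cdot+he_l)-f\|_r^r\,dh$ when $\Pi$ acts on the $l$-th variable. Hence

$$[f-\Pi f]_N\le2\Omega_N(f),\qquad \Omega_N(\Pi f)\le5\Omega_N(f).\tag{3}$$

We shall also use the following consequence of the Efron–Stein inequality [7, 17]. For independent square integrable random vectors $\eta_i$,

$$\Big\|\sum\eta_i\Big\|_{\mathbf P}\le\mathbf E\Big\|\sum\eta_i\Big\|+\Big(2\sum\mathbf E\|\eta_i\|^2\Big)^{1/2}.\tag{4}$$

The next lemma compares the schemes up to a constant. The selection rule in its proof is a basic instance of contention resolution, cf. [2].

**Lemma 1.** *Let $\xi_i$ be the rows of a design with at most $d$ columns, and let $Y_i$ be independent uniform points of the same dimension.*

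1. *For $1\le n\le N$ and $G_1,\dots,G_n\in L_2(X)$,*
$$\max\Big\{\frac14,\,1-\frac nN\Big\}^d\,\Big\|\sum_{i\le n}G_i(\xi_i)\Big\|_{\mathbf P}\le\Big\|\sum_{i\le n}G_i(Y_i)\Big\|_{\mathbf P}.$$

2. *If $X$ has type $p$ and $G_1,\dots,G_N\in L_2(X)$ are centered, then*
$$\Big\|\sum_{i}G_i(\xi_i)\Big\|_{\mathbf P}\le2\cdot4^d\Big(T_p\Big(\sum_i\|G_i\|_p^p\Big)^{1/p}+\Big(\sum_i\|G_i\|_2^2\Big)^{1/2}\Big).$$
*In particular, for centered $G$ and any set $B$ of rows,*
$$\Big\|\frac1N\sum_{i\in B}G(\xi_i)\Big\|_{\mathbf P}\le2\cdot4^d\,[G]_N.\tag{5}$$

*Proof.* We may replace one Latin column at a time and condition on the others. So it suffices to prove the first assertion for $d=1$.

Let $y_1,\dots,y_n$ be independent and uniform. In each stratum that they hit, select one of the indices present, uniformly at random. Let $\sigma(i)$ be the index selected in the stratum of $y_i$. Put $z_i=y_i$ if $\sigma(i)=i$. Send the other indices, by a uniform random injection, to strata that were not hit, and choose their $z_i$ uniformly there.

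Relabelling the strata preserves the law of this construction and leaves $\sigma$ unchanged. Thus $z$ is distributed as the first $n$ entries of a Latin column and is independent of $\sigma$. By symmetry in the indices, $\sigma(i)$ takes all values other than $i$ with equal probability, and

$$\rho:=\mathbf P(\sigma(i)=i)=\frac Nn\Big(1-\Big(1-\frac1N\Big)^n\Big)\ge\max\Big\{1-\frac1e,\ 1-\frac n{2N}\Big\}.$$

The case $n=1$ is trivial. For $n\ge2$ we obtain, with indices modulo $n$,

$$\mathbf E\Big(\sum_iG_i(y_i)\,\Big|\,z\Big)=\rho\sum_iG_i(z_i)+\frac{1-\rho}{n-1}\sum_{k=1}^{n-1}\sum_i(\Pi G_i)(z_{i+k}).$$

Each inner sum on the right has the law of $\sum_i(\Pi G_i)(z_i)$, which is a conditional expectation of $\sum_iG_i(z_i)$. Therefore

$$\Big\|\sum G_i(y_i)\Big\|_{\mathbf P}\ge(2\rho-1)\Big\|\sum G_i(z_i)\Big\|_{\mathbf P},$$

which proves the first assertion.

For centered $G_i$, symmetrization gives $\mathbf E\|\sum G_i(Y_i)\|\le2T_p(\sum\|G_i\|_p^p)^{1/p}$; see [11, Prop. 9.11]. Together with (4) and the first assertion, this proves the second. $\square$

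## 3. A COUNTEREXAMPLE ON $[0,1]$

For $d=1$ the estimator $\vartheta_N$ is ordinary stratified sampling and $Q=I$. Property (S2) then says that its error is $o(N^{-1/2})$.

We use the theorem of Maurey and Pisier [14]: if $X$ is infinite-dimensional and $p=p_X$, then for all $N$ and $\eta>0$ there are $x_0,\dots,x_{N-1}\in X$ such that

$$\|a\|_{\ell_p}\le\Big\|\sum_ja_jx_j\Big\|\le(1+\eta)\|a\|_{\ell_p},\qquad a\in\mathbb R^N.\tag{6}$$

Attaching vectors to disjoint bumps is a standard way to obtain lower bounds, see [3, 9]. We exploit the fact that an independent sample misses a fixed fraction of the bumps. For $p<2$ this reduces its error.

**Proposition 1.** *Let $p_X<2$ and $0<s<1/p_X-1/2$. There is a function $f:[0,1]\to X$, Hölder continuous of order $s$, with*

$$\limsup_{N\to\infty}\frac{e(\vartheta_N,f)}{e(\tau_N,f)}>1\qquad\text{and}\qquad\limsup_{N\to\infty}\sqrt N\,e(\vartheta_N,f)=\infty .$$

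*Proof.* Since $p:=p_X<2$, the space is infinite-dimensional. Put $s_*=1/p-1/2$ and fix $s<s'<s_*$. By approximating a square wave we find a Lipschitz function $\beta$ on $\mathbb R$, vanishing outside $(0,1)$, with

$$\int\beta=0,\qquad\|\beta\|_2=1,\qquad\|\beta\|_p>(3/4)^{s_*}.$$

Integers $N_k\ge2^k$ will be chosen below. For $N=N_k$ take vectors as in (6) with $\eta=1/k$, and put

$$g_k(u):=N^{-s'}\sum_{j=0}^{N-1}\beta(Nu-j)\,x_j,\qquad \alpha_k:=N^{1/p-1-s'}.$$

The Hölder norm of order $s$ of $g_k$ is $O(N_k^{s-s'})$. So $f:=\sum_kg_k$ has the required smoothness.

Fix $N=N_k$. A stratified sample has one point under each bump. By (6), and since $L_2$-norms dominate $L_p$-norms,

$$e(\vartheta_N,g_k)\ge\alpha_k\|\beta\|_p .$$

For independent points $y_i$ put $\zeta_j=\sum_i\beta(Ny_i-j)$. Then $\mathbf E\zeta_j^2=1$ and $\mathbf P(\zeta_j\ne0)\le1-(1-1/N)^N\le3/4$. Hölder's inequality gives $(\mathbf E|\zeta_j|^p)^{1/p}\le(3/4)^{s_*}$. Applying (4) in $\ell_p^N$, we get

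$$e(\tau_N,g_k)\le(1+1/k)\,\alpha_k\big((3/4)^{s_*}+\sqrt2\,N^{-s_*}\big).$$

It remains to make the other summands negligible. The function $\sum_{j<k}g_j$ takes values in a finite-dimensional space, which has type 2. By (5), both of its errors are at most $C_kN^{-1/2}$, where $C_k$ does not depend on $N_k$. We have $\sqrt{N_k}\,\alpha_k=N_k^{s_*-s'}$. Hence we can choose $N_k>N_{k-1}$ inductively so that

$$C_kN_k^{-1/2}\le\alpha_k/k\qquad\text{and}\qquad\sup_u\|g_k(u)\|\le2^{-k}\alpha_{k-1}.$$

Both errors of $f-g_k$ at sample size $N_k$ are then $o(\alpha_k)$, and the assertions follow. $\square$

## 4. MAIN RESULTS

Above the exponent in Proposition 1 the Hilbert space picture is restored, in every dimension.

**Theorem 1.** *For every $d\ge1$ and $\varepsilon>0$ there is $C=C(d,\varepsilon)$ with the following property. If $X$ has type $p\in[1,2]$, $f\in L_2([0,1]^d,X)$ and $N\ge C$, then*

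$$e(\vartheta_N,f)\le(1+\varepsilon)\,e(\tau_N,f)+C\,\Omega_N(f),\tag{7}$$

$$\big|e(\vartheta_N,f)-e(\tau_N,(I-Q)f)\big|\le\varepsilon\,e(\tau_N,(I-Q)f)+C\,\Omega_N(f).\tag{8}$$

*In particular, (S1) and (S2) hold for every nonconstant $f\in L_2([0,1]^d,X)$ with*

$$\omega_p(f,t)=o(t^{1/p-1/2})\qquad(t\to0).\tag{9}$$

For $p=2$ condition (9) is automatic, so Theorem 1 contains [13, Thm. 2]. For $p=1$ it places no restriction on the geometry of $X$.

**Corollary 1.** *Let $X$ be a separable Banach space, $d\ge1$ and $0<s\le1$.*

1. *If $s>1/p_X-1/2$, then (S1) and (S2) hold for every nonconstant Hölder function $f:[0,1]^d\to X$ of order $s$.*
2. *If $s<1/p_X-1/2$, then both fail for some Hölder function of order $s$.*

For the first assertion choose a type $p$ of $X$ with $1/p-1/2<s$ and use (2). For the second, regard the function of Proposition 1 as a function of the first variable.

Our second theorem shows that, for $p=1$ and $d\ge2$, the $o$ in (9) cannot be replaced by $O$. It also gives the order of the largest loss that can persist at all sample sizes.

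**Theorem 2.**

1. *For every $d\ge2$ there is $f:[0,1]^d\to c_0$, Hölder continuous of order $1/2$, such that*
$$\liminf_{N\to\infty}\frac{e(\vartheta_N,f)}{e(\tau_N,f)}>\max\Big\{\frac32,\ \frac23\sqrt d\Big\}.$$
*The same holds with $e(\tau_N,(I-Q)f)$ in the denominator.*

2. *For every $d\ge1$, every separable Banach space $X$ and every nonconstant $f\in L_2([0,1]^d,X)$,*
$$\liminf_{N\to\infty}\frac{e(\vartheta_N,f)}{e(\tau_N,f)}\le3\sqrt d .$$

*Remark 1.* The constant in Theorem 1 does not depend on $f$. Thus (S2) holds uniformly on every class on which $\sqrt N\,\Omega_N$ tends to zero uniformly. Hölder balls of order $s>1/p_X-1/2$ are examples. This is a Banach space counterpart of the uniformity on Sobolev balls in [13].

*Remark 2.* Theorem 1 also shows when stratification brings no asymptotic gain. Let $f(x)$ be evaluation at $x$, acting on the Lipschitz functions on the cube that vanish at the origin. Let $X$ be the closed span of these functionals. Then $f$ is Lipschitz, and the norm of the integration error is the Wasserstein distance $W_1$ between the empirical and the uniform distribution.

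Each $P_lf$ contributes at most a one-dimensional Wasserstein distance, so $e(\tau_N,Qf)=O(N^{-1/2})$. For $d\ge2$ we have $\sqrt N e(\tau_N,f)\to\infty$, because already in the plane the expected distance has order $\sqrt{(\log N)/N}$ by [1]. By (S2), the ratio of the root mean square Wasserstein distances of the two schemes tends to 1.

## 5. COUPLING A LATIN COLUMN WITH A FREE COLUMN

The obvious way to turn a free column into a Latin one is to use ranks. This moves the entries by about $N^{-1/2}$, which is too far for (9). We shall move most entries by about $1/N$ and give up control of the rest. The rule we use is linear probing [10], and the estimate of run lengths below is the usual one for that algorithm.

Fix $0<\delta<1/8$ and $N\ge1/\delta$. Put $m=\lfloor(1-\delta)N\rfloor$ and $\theta=m/N$, so that $1-2\delta\le\theta\le1-\delta$. Let $y$ be a free column, and construct $z$ as follows.

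1. Independently of $y$, choose a uniform ordered list of $m$ distinct rows. Let $A$ be the set of these rows.
2. Go through the list. Assign row $i$ to the first vacant stratum, starting from the stratum of $y_i$ and moving cyclically to the right. Let $H$ be the union of the strata still vacant at the end of this step.
3. Assign the rows outside $A$ to the strata in $H$ by a uniform random bijection.
4. Choose each $z_i$ independently and uniformly in its assigned stratum.

A *run* is a maximal arc of strata outside $H$. Let $\Lambda_j$ be the number of strata in the run containing stratum $j$, with $\Lambda_j=0$ for strata in $H$. No row passes a stratum of $H$ in step 2. So for $i\in A$ the points $y_i$ and $z_i$ lie in the same run. A run of $k$ strata thus contains exactly $k$ of the points $y_i$, $i\in A$.

We describe the irregularity of $H$ by

$$\varphi:=\frac{\mathbb 1_H}{1-\theta}-1,\qquad\psi_t(u):=\frac1t\int_u^{u+t}\varphi .$$

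Note that $\int\varphi=0$ and $|\varphi|\le1/\delta$.

**Lemma 2.** *The column $z$ is Latin, and the following hold with $C=C(\delta)$.*

1. $\mathbf E\Lambda_j^8\le C$ *for all $j$.*
2. *There are $a_k\ge0$, $0\le k<N$, with $\sum a_k=\theta$ and $\sum ka_k\le C$, such that*
$$\mathbf E(h(y_i)\mid z)=\sum_ka_k\,h(z_i-k/N)+(1-\theta)\int h$$
*for all $i$ and every function $h$ that is constant on strata.*
3. $\mathbf E|\psi_t(u)|^8\le C(Nt)^{-4}$ *for all $u$ and $1/N\le t\le1/2$.*

*Proof.* Let $\pi$ be the final bijection from rows to strata. Its law is invariant under permutations of the rows, hence uniform. So $z$ is Latin.

At most $k$ arcs of $k$ strata contain stratum $j$. By Chernoff's bound,

$$\mathbf P(\Lambda_j=k)\le k\,\mathbf P\big(\mathrm{Bin}(m,k/N)\ge k\big)\le k\,(\theta e^{1-\theta})^k,\qquad k\ge1 .$$

Since $\theta e^{1-\theta}\le(1-\delta)e^\delta<1$, the first assertion follows.

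For $i\in A$ let $D_i$ be the number of moves made by row $i$. The law of the construction is invariant under permutations of rows and rotations of strata. Together these act transitively on the pairs $(\pi,i)$. Therefore

$$a_k:=\mathbf P(i\in A,\ D_i=k\mid z)$$

depends neither on $i$ nor on $z$. Summing over $i$ gives $\sum a_k=\theta$. From $D_i\le\Lambda_{\pi(i)}$ we get $\sum ka_k\le\mathbf E\Lambda_0$. Given $A$ and $z$, the entries $y_i$ with $i\notin A$ are still uniform. This proves the second assertion.

Finally let $J=[u,u+t)$, and let $B$ be the number of $i\in A$ with $y_i\in J$. Then $B$ has law $\mathrm{Bin}(m,t)$, and

$$(1-\theta)\,Nt\,\psi_t(u)=mt-N|J\setminus H| .$$

A run contained in $J$ contributes equally to $B$ and to $N|J\setminus H|$. The set $H$ contributes to neither. So these two numbers differ by at most the sum of the lengths of the runs containing $u$ and $u+t$. The third assertion now follows from the first and from the binomial moment bound $\mathbf E|B-mt|^8\le C(Nt)^4$, valid for $Nt\ge1$. $\square$

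For $f=f(u,x)$, with $u\in\mathbb T$ and $x\in\mathbb T^{d-1}$, and a bounded function $\chi$ on $\mathbb T$, write

$$f_\chi(x):=\int\chi(u)f(u,x)\,du .$$

The function $\varphi$ is not small. We split it into a uniformly small part and a part whose effect on $f$ is controlled by increments of length $1/N$.

**Lemma 3.** *Let $K\ge1$ and $N\ge\max\{2K,1/\delta\}$. There is a decomposition $\varphi=\varphi'+\varphi''$, determined by $H$, such that $|\varphi'|\le7K^{-1/4}$ and*

$$\big(\mathbf E\|f_{\varphi''}\|_r^2\big)^{1/2}\le C(\delta,K)\,\omega_r(f,1/N)$$

*for all $f\in L_2(X)$ and $1\le r\le2$.*

*Proof.* Let $t_*\le1/2$ be the power of 2 with $K\le Nt_*<2K$. Sums over $t$ will run through the powers of 2 in $[t_*,1/2]$. We have $\psi_1=0$ and $\psi_{2t}=\frac12(\psi_t+\psi_t(\cdot+t))$. Telescoping gives

$$\varphi=(\varphi-\psi_{t_*})+\frac12\sum_t\big(\psi_t-\psi_t(\cdot+t)\big).$$

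Let $\psi_t'$ equal $\psi_t$ where $|\psi_t|\le(Nt)^{-1/4}$ and zero elsewhere. Put $\psi_t''=\psi_t-\psi_t'$ and

$$\varphi':=\frac12\sum_t\big(\psi_t'-\psi_t'(\cdot+t)\big).$$

Then $|\varphi'|\le\sum_t(Nt)^{-1/4}\le7K^{-1/4}$. By Lemma 2,

$$\mathbf E|\psi_t''(u)|^2\le(Nt)^{3/2}\,\mathbf E|\psi_t(u)|^8\le C(Nt)^{-5/2}.$$

Write $\Delta_hf(u,x)=f(u,x)-f(u-h,x)$. For $\varphi''=\varphi-\varphi'$, a change of variables gives

$$f_{\varphi''}=\frac1{t_*}\int_0^{t_*}\!\!\int\varphi(u)\,\Delta_hf(u,\cdot)\,du\,dh+\frac12\sum_t\int\psi_t''(u)\,\Delta_tf(u,\cdot)\,du .$$

We have $\int\|\Delta_hf(u,\cdot)\|_r\,du\le\omega_r(f,h)\le(1+Nh)\,\omega_r(f,1/N)$. Minkowski's inequality therefore yields

$$\big(\mathbf E\|f_{\varphi''}\|_r^2\big)^{1/2}\le\Big(\frac{1+2K}\delta+C\sum_t(Nt)^{-5/4}(1+Nt)\Big)\,\omega_r(f,1/N).$$

The last sum is at most 14. $\square$

## 6. ERROR ANALYSIS ABOVE THE CRITICAL SMOOTHNESS

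We pass from $\tau_N$ to $\vartheta_N$ one column at a time. Let $X$ have type $p$ and let $f\in L_2(X)$ be centered. Single out one variable and write $f=f(u,x)$. Let $\xi_i$ be the rows of a design with $d-1$ columns, independent of the construction in Section 5. For a column $v$ put

$$S(v):=\frac1N\sum_{i=1}^Nf(v_i,\xi_i).$$

In this section constants $C$ depend only on $d$ and $\delta$, and $N$ is assumed large in terms of $d$ and $\delta$. Theorem 1 will follow from two opposite inequalities.

**Proposition 2.** $\quad(1-4\delta)\,\|S(z)\|_{\mathbf P}\le\|S(y)\|_{\mathbf P}+C\,\Omega_N(f).$

**Proposition 3.** *If $\int f(u,x)\,dx=0$ for almost all $u$, then*

$$(1-4\delta)\,\|S(y)\|_{\mathbf P}\le\|S(z)\|_{\mathbf P}+\delta\,e(\tau_N,f)+C\,\Omega_N(f).$$

By (3) and (5), replacing $f$ by $\Pi f$ changes each of $\|S(y)\|_{\mathbf P}$, $\|S(z)\|_{\mathbf P}$ and $e(\tau_N,f)$ by at most $C\Omega_N(f)$. It increases $\Omega_N$ at most fivefold and preserves the hypotheses. So in both proofs we assume that $f$ is constant on strata as a function of $u$.

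We put $\bar f(x)=\int f(u,x)\,du$ and

$$S_0:=\frac1N\sum_i\bar f(\xi_i)=\mathbf E(S(y)\mid\xi)=\mathbf E(S(z)\mid\xi).$$

Thus $\|S_0\|_{\mathbf P}$ is bounded by both $\|S(y)\|_{\mathbf P}$ and $\|S(z)\|_{\mathbf P}$.

*Proof of Proposition 2.* By Lemma 2,

$$\mathbf E(S(y)\mid z,\xi)=\theta S(z)+(1-\theta)S_0+\frac1N\sum_iG(z_i,\xi_i),$$

where $G(u,x)=\sum_ka_k\big(f(u-k/N,x)-f(u,x)\big)$. The function $G$ is centered, and $[G]_N\le\sum_kka_k\,\Omega_N(f)\le C\Omega_N(f)$. Using (5), we obtain

$$\|S(y)\|_{\mathbf P}\ge(2\theta-1)\|S(z)\|_{\mathbf P}-C\Omega_N(f).$$

Since $2\theta-1\ge1-4\delta$, this is the claim. $\square$

*Proof of Proposition 3.* Let $\mathcal G$ be generated by $y$, $A$, $(z_i)_{i\in A}$ and $\xi$. Given $\mathcal G$, each $z_i$ with $i\notin A$ is uniform on $H$, that is, it has density $1+\varphi$. Therefore

$$\mathbf E(S(z)\mid\mathcal G)=S^*+R_1+R_2,\tag{10}$$

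where

$$S^*=\frac1N\sum_{i\in A}f(y_i,\xi_i)+\frac1N\sum_{i\notin A}\bar f(\xi_i),$$

$$R_1=\frac1N\sum_{i\in A}\big(f(z_i,\xi_i)-f(y_i,\xi_i)\big),\qquad R_2=\frac1N\sum_{i\notin A}f_\varphi(\xi_i).$$

Since $A$ is independent of $(y,\xi)$, we have $\mathbf E(S^*\mid y,\xi)=\theta S(y)+(1-\theta)S_0$. Hence

$$\|S^*\|_{\mathbf P}\ge(1-4\delta)\|S(y)\|_{\mathbf P}.\tag{11}$$

To estimate the remainders we condition on $(y,A,z)$. By the hypothesis on $f$, all their summands are then centered functions of the $\xi_i$.

*The remainder $R_1$.* Let $r\in\{p,2\}$. Let $F_j$ be the function $f(u,\cdot)$ for $u$ in stratum $j$, and put $b_j=\|F_j-F_{j-1}\|_r$. Then $\sum_jb_j^r\le N\omega_r(f,1/N)^r$.

For $i\in A$, the norm $\|f(z_i,\cdot)-f(y_i,\cdot)\|_r$ is at most the sum of the $b_j$ over the run containing $y_i$. A run of $k$ strata carries $k$ rows, so Hölder's inequality gives

$$V_r:=\sum_{i\in A}\|f(z_i,\cdot)-f(y_i,\cdot)\|_r^r\le\sum_j\Lambda_j^rb_j^r .$$

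By Minkowski's inequality in $L_{2/r}$ and Lemma 2,

$$\|V_r^{1/r}\|_{\mathbf P}\le CN^{1/r}\omega_r(f,1/N).$$

The second assertion of Lemma 1, applied conditionally, now yields

$$\|R_1\|_{\mathbf P}\le C\,\Omega_N(f).\tag{12}$$

*The remainder $R_2$.* Choose $K$ with $14\cdot4^dK^{-1/4}=\delta$, and split $R_2=R_2'+R_2''$ according to Lemma 3. That lemma and (5) give

$$\|R_2''\|_{\mathbf P}\le2\cdot4^d\,\big(\mathbf E[f_{\varphi''}]_N^2\big)^{1/2}\le C\,\Omega_N(f).\tag{13}$$

For $R_2'$ we use the following contraction inequality. If the $\eta_i$ are independent with mean zero and $|c_i|\le c$, then

$$\Big\|\sum c_i\eta_i\Big\|_{\mathbf P}\le2c\,\Big\|\sum\eta_i\Big\|_{\mathbf P}.$$

Indeed, by convexity we may assume $c_i=\pm c$, and every subsum of the $\eta_i$ is a conditional expectation of the full sum.

Regard $A$ and $\varphi'$ as fixed. Let $(U_i,Y_i)$ be independent uniform points of $\mathbb T\times\mathbb T^{d-1}$. Given the $U_i$, the vectors $f(U_i,Y_i)$ are independent with mean zero. Lemma 1, Jensen's inequality and the contraction inequality give, in turn,

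$$\begin{aligned}
\Big\|\sum_{i\notin A}f_{\varphi'}(\xi_i)\Big\|_{\mathbf P}
&\le4^d\,\Big\|\sum_{i\notin A}f_{\varphi'}(Y_i)\Big\|_{\mathbf P}
\le4^d\,\Big\|\sum_{i\notin A}\varphi'(U_i)f(U_i,Y_i)\Big\|_{\mathbf P}\\
&\le14\cdot4^dK^{-1/4}\,N\,e(\tau_N,f).
\end{aligned}$$

Thus $\|R_2'\|_{\mathbf P}\le\delta\,e(\tau_N,f)$. Together with (10)–(13), this proves the proposition. $\square$

*Proof of Theorem 1.* We may assume that $f$ is centered. Applying Proposition 2 to each of the $d$ columns in turn, we get

$$(1-4\delta)^d\,e(\vartheta_N,f)\le e(\tau_N,f)+C\,\Omega_N(f).$$

For small $\delta$ this gives (7).

Let $g=(I-Q)f$. Then $P_lg=0$ for every $l$, so Proposition 3 applies to $g$ in every column. Hence

$$\big((1-4\delta)^d-d\delta\big)\,e(\tau_N,g)\le e(\vartheta_N,g)+C\,\Omega_N(g).$$

An increment of $Qf$ in direction $l$ is $P_l$ applied to the same increment of $f$. Thus $\Omega_N(g)\le2\Omega_N(f)$. Using also (7) for $g$, we obtain for small $\delta$

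$$|e(\vartheta_N,g)-e(\tau_N,g)|\le\varepsilon\,e(\tau_N,g)+C\,\Omega_N(f).$$

A function of the $l$-th variable that is constant on strata is integrated exactly by $\vartheta_N$. So, with $\Pi$ acting on the $l$-th variable in the $l$-th term, (3) and (5) give

$$|e(\vartheta_N,f)-e(\vartheta_N,g)|\le\sum_{l=1}^de(\vartheta_N,P_lf-\Pi P_lf)\le C\,\Omega_N(f).$$

This proves (8).

Translation is continuous in $L_2(X)$, so $\omega_2(f,t)\to0$. Under (9) we therefore have $\Omega_N(f)=o(N^{-1/2})$. Since $\varepsilon$ is arbitrary, (S2) follows from (8), and (S1) follows from (7) and (1). $\square$

## 7. AN INTEGRAND OF CRITICAL SMOOTHNESS

Our example has one coordinate for each arrangement of cells that a Latin hypercube sample can occupy. Such a sample puts all its points into one arrangement, whereas an independent sample of the same size can put only a fraction there. The exponent $1/2$ allows us to include the arrangements of all large orders in a single function.

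Let $d\ge2$ and divide the cube into $M^d$ equal cells, indexed by $c\in\{0,\dots,M-1\}^d$. A *slab* consists of the cells with one prescribed coordinate. A *pattern of order $M$* is a set of $M$ cells with exactly one in each slab. The set $\mathcal L_M$ of patterns has $(M!)^{d-1}$ elements.

Choose a Lipschitz function $\beta:\mathbb R\to[0,1]$ vanishing outside $(0,1)$, with $b:=\int\beta$ close to 1. For $L\in\mathcal L_M$ put

$$h_L(x):=\sum_{c\in L}\prod_{l=1}^d\beta(Mx_l-c_l).$$

Then $0\le h_L\le1$ and $\int h_L=b^dM^{1-d}\le1/M$. For a large integer $M_0\ge3$ define

$$f(x):=\big(M^{-1/2}h_L(x)\big)_{M\ge M_0,\ L\in\mathcal L_M}.\tag{14}$$

Each $\mathcal L_M$ is finite, so $f$ takes values in $c_0$. With $C$ depending only on $\beta$ and $d$, the increment of any coordinate between $x$ and $x'$ is at most

$$\min\{M^{-1/2},\,CM^{1/2}|x-x'|\}\le(C|x-x'|)^{1/2}.$$

Thus $f$ is Hölder continuous of order $1/2$.

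**Proposition 4.** *The function (14) satisfies*

1. $\displaystyle\liminf_{N\to\infty}\sqrt N\,e(\vartheta_N,f)\ge b^d$;
2. $\displaystyle\limsup_{N\to\infty}\sqrt N\,e(\tau_N,f)\le\min\Big\{0.64,\ \frac{1.45}{\sqrt d}\Big\}+2\sqrt{\frac{2d\log M_0}{M_0}}$;
3. $\sqrt N\,e(\tau_N,Qf)\le d\,M_0^{-1/2}$ *for all $N$.*

*Proof.* For $N\ge M_0$ a Latin hypercube sample occupies some $L\in\mathcal L_N$. Given $L$, the mean of $\vartheta_N(h_L)$ is $b^d$. Hence $\sqrt N\,e(\vartheta_N,f)\ge b^d(1-N^{1-d})$, which proves the first assertion.

The function $P_lh_L$ is the same for all $L\in\mathcal L_M$ and is bounded by $1/M$. Therefore

$$N\,e(\tau_N,P_lf)^2\le\sum_{M\ge M_0}M^{-3}\le1/M_0 .$$

This proves the third assertion.

For the second, put

$$W_M:=\sqrt{N/M}\,\max_{L\in\mathcal L_M}\Big|\tau_N(h_L)-\int h_L\Big|,$$

so that $\sqrt N\,e(\tau_N,f)=\|\sup_{M\ge M_0}W_M\|_{\mathbf P}$. We split the supremum at $M_1:=N/\log^4N$.

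*Coarse grids, $M_0\le M\le M_1$.* The variance of $h_L$ is at most $1/M$. Bernstein's inequality gives, for $v>0$,

$$\mathbf P\Big(\Big|\tau_N(h_L)-\int h_L\Big|>\sqrt{\frac{2v}{MN}}+\frac vN\Big)\le2e^{-v}.$$

Take $v=\lambda dM\log M$ with $\lambda\ge1$, and use $|\mathcal L_M|\le M^{(d-1)M}$. Outside an event of probability at most $\sum_{M\ge3}2M^{-\lambda M}\le e^{-\lambda}$, all $M$ in this range satisfy

$$W_M\le\sqrt{\frac{2\lambda d\log M}M}+\lambda d\sqrt{\frac MN}\log M\le\lambda\gamma,\qquad\gamma:=\sqrt{\frac{2d\log M_0}{M_0}}+\frac d{\log N}.$$

Integrating this tail bound, we get

$$\Big\|\max_{M_0\le M\le M_1}W_M\Big\|_{\mathbf P}\le2\gamma .\tag{15}$$

*Fine grids, $M>M_1$.* Let $\nu_M$ be the largest number of sample points covered by one pattern of order $M$. Then

$$W_M\le\frac{\nu_M}{\sqrt{NM}}+\sqrt N\,M_1^{-3/2},$$

and the last term tends to zero. For $M>4dN$ the first term is at most $1/(2\sqrt d)$, which is below the minimum in the second assertion.

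Now let $M_1<M\le4dN$. Moving one sample point changes $\nu_M$ by at most 1. The bounded differences inequality gives $\mathbf P(\nu_M-\mathbf E\nu_M>v)\le e^{-2v^2/N}$. By a union bound over this range,

$$\big\|\max_M(\nu_M-\mathbf E\nu_M)_+\big\|_{\mathbf P}=O(\sqrt{N\log N})=o(\sqrt{NM_1}).$$

It therefore suffices to prove, uniformly in this range, that

$$\frac{\mathbf E\nu_M}{\sqrt{NM}}\le\min\Big\{0.64,\ \frac{1.45}{\sqrt d}\Big\}+o(1).\tag{16}$$

Let $\nu_M'$ be the largest number of sample points no two of which share a slab. The difference $\nu_M-\nu_M'$ is at most the number of pairs of points sharing a cell. Its mean is at most $N^2/M^2\le\log^8N$, so we may replace $\nu_M$ by $\nu_M'$ in (16).

First, $\nu_M'$ is at most the number of occupied slabs in the first direction. With $t=N/M$ this gives

$$\mathbf E\nu_M'\le M\big(1-(1-1/M)^N\big)\le M(1-e^{-t})+1 .$$

The maximum of $(1-e^{-t})/\sqrt t$ is attained at the positive root of $e^t=1+2t$, and equals $0.638\ldots$. This proves the first bound in (16).

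Second, $k$ given sample points lie in pairwise different slabs with probability at most $\exp(-dk(k-1)/(2M))$. Put

$$a=1.45,\qquad w=\sqrt{dN/M},\qquad k=\lceil a\sqrt{NM/d}\,\rceil+1 .$$

Then

$$\mathbf P(\nu_M'\ge k)\le\Big(\frac{eN}k\,e^{-d(k-1)/(2M)}\Big)^k\le\Big(\frac{ew}a\,e^{-aw/2}\Big)^k\le\Big(\frac2{a^2}\Big)^k,$$

where the last step maximizes over $w>0$. We have $a^2>2$ and $k\ge N/(\sqrt d\log^2N)$. Since $\nu_M'\le N$, it follows that $\mathbf E\nu_M'\le k+o(1)$. This proves the second bound in (16). Together with (15), it completes the proof. $\square$

*Proof of Theorem 2.* We have $1/0.64>3/2$ and $1/1.45>2/3$. So the first assertion follows from Proposition 4, once $b$ is close enough to 1 and $M_0$ is large enough.

For the second assertion we may assume that $f$ is centered. Put $k=2d+1$, and let $\xi_1,\dots,\xi_{kn}$ be a Latin hypercube sample. Its mean is an average of $k$ identically distributed means over $n$ rows. By Lemma 1,

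$$e(\vartheta_{kn},f)\le\Big\|\frac1n\sum_{i\le n}f(\xi_i)\Big\|_{\mathbf P}\le\Big(1-\frac1k\Big)^{-d}e(\tau_n,f)\le\exp(1/2)\,e(\tau_n,f).$$

We claim that

$$\liminf_{n\to\infty}\frac{e(\tau_n,f)}{e(\tau_{kn},f)}\le\sqrt k .$$

Otherwise this ratio would exceed some $q>\sqrt k$ for all $n\ge n_0$. Then $e(\tau_{k^jn_0},f)=O(q^{-j})$, which contradicts (1). Consequently

$$\liminf_{N\to\infty}\frac{e(\vartheta_N,f)}{e(\tau_N,f)}\le\exp(1/2)\sqrt{2d+1}\le3\sqrt d .\qquad\square$$

We have not determined the best constant in Theorem 2. Nor do we know for which spaces $X$ properties (S1) and (S2) hold for all Hölder functions of order exactly $1/p_X-1/2$.
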